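# Limits of Filler Re-estimation in Keyword Spotting: linear programming lower bounds for double normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether filler re-estimation extends from one average to a sum of averages. For a left-to-right keyword model with $L$ states and an utterance with $N$ frames, Silaghi showed that one Viterbi pass of cost $O(LN)$ compares the best average observation score with a threshold. For *double normalization*, which averages each phone separately, he proposed Dinkelbach's procedure with a minimum-cut step.

We measure a method by the number of linear inequalities needed to express its decision. This covers Viterbi on any fixed trellis with weights affine in the costs and fillers, minimum cuts with affine capacities, and linear programs with a fixed feasible region. It does not cover algorithms that branch freely on the data. We prove two main results.

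a) With $3\le L\le N/2$ one-state phones, double normalization needs $\Theta(LN^2)$ inequalities, even with error tolerance $N^{-12}$. More generally, let the maximum phone duration lie between $3$ and $(N-L+1)/2$, and divide each phone's cost by a positive nondecreasing function of its duration taking $h$ values. The exact decision then needs $\Theta(LNh)$ inequalities.

b) When $L$ may grow, a single step of the proposed Dinkelbach procedure is NP-hard, and linear programs for it need size $2^{\Omega(N^{1/4}/\sqrt{\log N})}$ in the worst case.

## 1 Introduction

This paper concerns the cost of normalizing scores in *keyword spotting (KWS)*. Matches of different lengths are commonly compared by their average cost per frame. The sliding model method [16] does so by restarting a dynamic program (DP) at every frame, for about $LN^2/2$ updates. Silaghi [15] removed the restarts by giving the filler states a constant cost. *Segmentation by Filler Re-estimation (SFR)* iterates on this constant. *Decision by Filler Re-estimation (DFR)* sets it to the detection threshold and needs one pass.

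The same report considers double normalization [1], in which costs are averaged within each phone and then over the phones. It brings the averages to a common denominator and applies Dinkelbach's procedure [4]. It remarks that Viterbi cannot perform the inner optimization, and suggests the minimum-cut method of [12]. This leaves two questions. Could a richer trellis, with more states or a filler for each phone, recover the efficiency of DFR? And how large must the minimum-cut network be?

We answer both through the theory of extended formulations [17, 5]. For three or more one-state phones, the plain DP over all phone boundaries is optimal among linear formulations, up to a constant factor. The cost is governed by the number of distinct values of the normalizer, with DFR at one extreme and double normalization at the other. The common denominator makes the problem much harder still.

A quadratic bound would be routine if each segment had its own independent cost. Here all segment costs are determined by at most $LN$ numbers, so a dimension argument gives at most $LN$. We use the fooling set method [3, 5], and the new ingredient is the family of cost tables in Section 4. That family also gives polytopes whose fooling sets are quadratic in their dimension, which answers a question in [6] up to a constant factor.

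## 2 Measures and Notations

The model is a sequence of $J$ *units* (phones or keywords) with $K$ states each, so $L=JK$. It is left-to-right, with self-loops and without skips. Transitions cost nothing, as in Equation (7) of [15].

Let $M=N-L+1$. State $i$ can only emit the frames $o+i-1$ with $o\in[1..M]$, and we call $o$ the *offset*. A *table* $c$ gives the cost $c(i,o)$ of each such emission, for example its negative log posterior.

A *path* $\pi$ is a sequence $1\le o_0\le o_1\le\dots\le o_L\le M$, in which state $i$ occupies the offsets $[o_{i-1},o_i]$. Thus a self-loop increases the offset by one, and a change of state preserves it. Unit $j$ lasts $\ell_j=K+o_{jK}-o_{(j-1)K}$ frames, and $C_j$ denotes the sum of its costs.

We allow only paths with all $\ell_j\le D$, where $K+2\le D\le K+M-1$. The largest choice of $D$ imposes no limit.

### 2.1 Normalized Scores

A *normalizer* is a positive nondecreasing function $\varphi$ on $[K..D]$. We put $\varphi(\ell)=\varphi(D)$ for $\ell>D$, and define

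$$F(c,\pi)=\sum_{j=1}^{J}\frac{C_j}{\varphi(\ell_j)},\qquad S(c)=\min_\pi F(c,\pi).\tag{1}$$

Take $\varphi(\ell)=\ell$. For $J=1$, $S$ is the average observation score of [15]. For $K=1$, $S/L$ is the double normalization score.

### 2.2 Linear Tests

A *linear test* is a system of linear inequalities and equations in $c$ and in auxiliary real variables $\theta$. Its coefficients may depend on everything except $c$. Its *size* is the number of inequalities. It has *tolerance* $\eta\ge0$ if, for every table with entries in $[-1,1]$:

- the system is solvable when $S(c)\ge0$;
- the system is unsolvable when $S(c)<-\eta$.

The test is *exact* if $\eta=0$. A solution certifies that the utterance can be rejected.

For $\varphi(\ell)=\ell$, the threshold $0$ and the range $[-1,1]$ lose no generality, because $S(T+\rho c)=JT+\rho S(c)$ for $\rho>0$. The bounds for exact tests therefore hold at any threshold $T$ on $S/J$, even if the test only has to work for costs arbitrarily close to $T$.

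The next lemma is standard; see [10] for the link between DP and linear programming.

**Lemma 1 (algorithms give tests)** *Each of the following gives an exact test of size at most $2r+1$.*

*(a) A straight-line program whose inputs are affine functions of $c$ and of free parameters $\varepsilon$, and which uses additions, multiplications by nonnegative constants, and $r$ binary minima. It must have nonnegative output for some $\varepsilon$ exactly when $S(c)\ge0$.*

*(b) A fixed network with $r$ arcs and nonnegative capacities affine in $c$, whose minimum cut is at least a given affine function of $c$ exactly when $S(c)\ge0$.*

*(c) A linear program with a fixed nonempty feasible region given by $r$ inequalities and any equations, and an objective affine in $c$, whose minimum is nonnegative exactly when $S(c)\ge0$.*

Case (a) allows any trellis and any number of fillers. The fillers $\varepsilon$ may be found by an arbitrary re-estimation process, since only the final certifying pass is counted.

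## 3 Background

We recall the two upper bounds to be compared, and the tool that separates them.

### 3.1 Filler-based Decision

A single average is nonnegative exactly when the corresponding sum is. Without duration limits, DFR is therefore the test

$$\theta(i,o)\le c(i,o)+\theta(i-1,o),\qquad \theta(i,o)\le c(i,o)+\theta(i,o-1),$$

together with $\theta(0,o)=0$ and $\theta(L,o)\ge0$. The second inequality is omitted for $o=1$. The size is at most $(2L+1)M$.

### 3.2 Segmental Dynamic Programming

For $K=1$, the usual segmental recursion [11] sets $V_0(t)=0$ and

$$V_j(t)=\min_{\max(1,t-D+1)\le s\le t}\left\{V_{j-1}(s)+\frac{\sum_{o=s}^{t}c(j,o)}{\varphi(t-s+1)}\right\}.\tag{2}$$

Then $S(c)=\min_tV_L(t)$. Writing one inequality for each term of (2), and requiring $V_L(t)\ge0$, gives a test of size at most $LM(M+1)/2+M$. This is of the same order as the sliding model's cost.

### 3.3 Fooling Sets

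A *fooling set* is a nonempty family of pairs $(c_u,\pi_u)$, $u\in U$, with table entries in $[-1,1]$, such that

$$S(c_u)\ge0,\qquad F(c_u,\pi_u)>0,\qquad F(c_u,\pi_v)\,F(c_v,\pi_u)=0\quad(u\ne v).$$

**Lemma 2 (fooling sets bound the size)** *Suppose a fooling set has $F(c_u,\pi_u)\ge g>0$ and $F(c_u,\pi_v)\le G$ for all $u,v$. Then every test with tolerance $\eta\le g^2/(8G|U|^2)$ has size at least $|U|$.*

For $\eta=0$ this is the known bound [17, 5]. To allow a tolerance, the proof uses a factorization of the kind introduced for approximate formulations in [2].

## 4 Lower Bound for Sums of Averages

The construction marks one offset $t_0$. A unit that ends there pays a surcharge, and the next unit receives a fixed bonus. Normalization dilutes the surcharge, so a path that starts early enough would make a profit. We cancel this profit with a toll on early starts, which is also paid by paths that end elsewhere.

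As a result, early starts are optimal among the paths ending at $t_0$, while late starts are optimal among the others. This reversal produces the fooling set.

Call unit $j$ a *carrier* if $J-j$ is odd and $jK\ge2$. The number of carriers is

$$\nu=\lfloor (J-1)/2\rfloor\ \text{ if }K=1,\qquad \nu=\lfloor J/2\rfloor\ \text{ if }K\ge2.$$

The last state $jK$ of each carrier is *free*, and all other states are *pinned*. A path is *regular* if no pinned state occupies an odd offset. On a regular path, each pinned state occupies a single even offset. Both neighbors of a free state are pinned, so the interval of a free state has even endpoints.

Fix a carrier $j$, an even offset $t_0$, and $\kappa\in[\varphi(K),\varphi(D)]$. Write $x_+=\max(x,0)$. For even $s$, define the toll

$$\alpha_s=\big(\varphi(K+t_0-s)-\kappa\big)_+\ \text{ if }s\le t_0,\qquad \alpha_s=0\ \text{ if }s>t_0.$$

It is nonincreasing in $s$, and $\alpha_{t_0}=0$. Let $H=2\varphi(D)^2/\varphi(K)$. The table $c[j,t_0,\kappa]$ is zero except for the following entries.

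1. Every pinned state costs $H$ at every odd offset.
2. State $jK$ costs $\alpha_{o-1}-\alpha_{o+1}$ at each odd offset $o$ with $3\le o<t_0$.
3. State $jK$ costs $\kappa$ at $t_0$, and $-\kappa$ at $t_0+1$ if that offset exists.
4. State $jK+1$ costs $-\varphi(K)$ at $t_0$.

All entries lie in $[-H,H]$.

**Lemma 3 (scores of the table)** *In $c[j,t_0,\kappa]$ every path has $F\ge0$. If the path is regular, state $jK$ occupies $[s,t]$, and $\ell=K+t-s$, then*

$$\varphi(\ell)\,F=\begin{cases}\alpha_s-\alpha_t&\text{if }t\ne t_0,\\ (\kappa-\varphi(\ell))_+&\text{if }t=t_0.\end{cases}\tag{3}$$

For even $s<t$, let $\pi[j,s,t]$ be the regular path in which state $jK$ occupies $[s,t]$, all earlier states sit at offset $s$, and all later states sit at offset $t$. Let

$$\Gamma=\{d\text{ even}:\ 2\le d\le D-K-2,\ \ \varphi(K+d)<\varphi(K+d+2)\}.$$

A *target* is a triple $u=(j,s,t)$ in which $j$ is a carrier, $s$ and $t$ are even offsets, and $t-s\in\Gamma$. Its path and table are

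$$\pi_u=\pi[j,s,t],\qquad c_u=\frac1H\,c\big[j,\,t,\,\varphi(K+t-s+2)\big].$$

**Lemma 4 (reversal)** *The pairs $(c_u,\pi_u)$ satisfy the conditions of a fooling set.*

**Theorem 1** *For every normalizer, every exact test has size at least*

$$\nu\cdot\max\Big\{\lfloor M/2\rfloor-1,\ \ \sum_{d\in\Gamma}\big(\lfloor M/2\rfloor-d/2\big)\Big\}.$$

*For $\varphi(\ell)=\ell$, the same bound holds for every test with tolerance at most $N^{-12}$.*

The four lemmas and the theorem are proved in the Appendix.

**Corollary 1.1** *Take $L\ge3$ one-state phones, a strictly increasing normalizer, and no duration limit. The least size $r$ of an exact test satisfies*

$$\left\lfloor\frac{L-1}2\right\rfloor\left(\binom{\lfloor M/2\rfloor}{2}-1\right)\ \le\ r\ \le\ \frac{LM(M+1)}2+M.$$

*For double normalization, this also holds with tolerance $N^{-12}$.*

**Proof.** Here $\Gamma$ contains every even $d$ with $2\le d\le M-3$. So every pair of even offsets $s<t$, with at most one exception, gives a target for each carrier. The upper bound comes from (2). □

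The two bounds differ by a factor tending to $8$ as $L$ and $M$ grow. For example, take seven phones and $N=1097$, the longest utterance in [15]. The DFR test has at most $16{,}365$ inequalities, while any exact test for double normalization has more than $444{,}000$.

**Corollary 1.2** *Take $L\ge3$ one-state phones, a duration limit $3\le D\le M/2$, and a normalizer with $h$ distinct values. The least size of an exact test is $\Theta(LMh)$, with absolute constants.*

**Proof.** Let $h'$ be the number of values taken at odd durations. Any other value is taken at a single even duration $\ell$, and mapping it to $\varphi(\ell-1)$ is injective. Hence $h\le2h'$ and $|\Gamma|\ge h'-2\ge h/2-2$.

In Theorem 1, each summand is at least $M/4$, and so is $\lfloor M/2\rfloor-1$. Also $\nu\ge L/4$ and $\max(1,h/2-2)\ge h/6$. The size is therefore at least $LMh/96$.

For the upper bound, let $P_j$ be the prefix sums of $c(j,\cdot)$. The durations at which $\varphi$ has a given value $x$ form an interval, say of width $b$. They contribute to (2) the term

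$$P_j(t)/x+\min_s\{V_{j-1}(s)-P_j(s-1)/x\},$$

where $s$ ranges over a sliding window of width $b$. Following [8, 9], cut the offsets into blocks of length $b$ and compute prefix and suffix minima within each block. Each nonempty window is a prefix of a block, or a suffix followed by a prefix. Thus $O(M)$ minima suffice for each phone and each value, and Lemma 1(a) applies. □

So each distinct value of the normalizer costs, up to a constant, one Viterbi pass. In this range of $D$, dividing by $\ell^\gamma$ costs $\Theta(LMD)$ for every $\gamma>0$, but only $\Theta(LM)$ for $\gamma=0$.

### 4.1 Relation with Polytope Theory

A fooling set of a polytope is a family of facet–vertex pairs in which no vertex lies on its own facet, but of any two pairs, one has its vertex on the other's facet. In dimension $d$, its size is at most $(d+1)^2$ [5, Lemma 5.7].

Friesen, Hamed, Lee and Theis [6] ask whether this can be improved for polytopes. Their real matrices attain the quadratic order but have entries of both signs, so they are not slack matrices. Shigeta and Amano [14] give 0/1 matrices of rank $d$ with fooling sets of size $d^{2-o(1)}$. The tables above attain the quadratic order.

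**Corollary 1.3** *There are polytopes of arbitrarily large dimension $d$ with fooling sets of size $\Omega(d^2)$.*

**Proof.** Take double normalization with three phones and no duration limit. Write $F(c,\pi)=\langle c,v(\pi)\rangle$, and let $P\subset\mathbb R^{3M}$ be the convex hull of the vectors $v(\pi)$. There are $M^2/8-O(M)$ targets.

On $P$, the nonnegative function $\langle c_u,\cdot\rangle$ is a nonnegative combination of facet slacks. The point $v(\pi_u)$ is a convex combination of vertices. Since $F(c_u,\pi_u)>0$, we can choose a facet and a vertex that occur in these combinations and have positive slack. Whenever $F(c_u,\pi_v)=0$, the vertex chosen for $v$ lies on the facet chosen for $u$. Finally, $d\le3M$, and $d\to\infty$ by the bound $(d+1)^2$. □

## 5 Decision for Two Keywords

The algorithms of [15] detect one keyword at a time. Consider instead two keywords spoken back to back, scored by the sum of their two averages. This is (1) with $J=2$ and $\varphi(\ell)=\ell$. If $K\ge2$ and durations are unrestricted, Theorem 1 already gives size $\Omega(M^2)$.

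When the first keyword has pronunciation variants, the bound also grows with the number of states. Take $J=K=2$, and replace state 2 by $R$ alternative states. Each alternative has its own costs and self-loop, and a path uses exactly one of them. The model has $R+3$ states, and $M=N-3$.

**Theorem 2** *For this model, without duration limits, the least size of an exact test is $\Theta(RM^2)$.*

**Proof.** Restarting Viterbi at every offset, for each keyword, gives a program with $O(RM^2)$ minima. Lemma 1(a) gives the upper bound.

For the lower bound, take one copy $(q,s,t)$ of each target for every alternative $q$. Its path uses alternative $q$. In its table, alternative $q$ receives the costs that state 2 had before. Alternatives below $q$ receive the corresponding costs for $\kappa=\varphi(D)$, and alternatives above $q$ receive those for $\kappa=\varphi(K)$. The costs of the other states do not depend on $\kappa$, so Lemma 3 applies to each alternative separately.

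Lemma 4 handles two targets with the same alternative. Now take $u=(q,s,t)$ and $u'=(q',s',t')$ with $q<q'$.

- If $t=t'$, the path of $u'$ meets $\kappa=\varphi(K)$ in the table of $u$. The second case of (3) gives zero.
- If $t\ne t'$, the path of $u$ meets $\kappa=\varphi(D)$ in the table of $u'$. All its tolls vanish, and the first case of (3) gives zero.

This is a fooling set of size $R(M^2/8-O(M))$, and Lemma 2 applies. □

Either keyword alone has a test of size $O(RM)$ by DFR. Adding the second average restores the full cost of the sliding model.

## 6 Cost of the Fractional Programming Step

We return to double normalization with one-state phones and no duration limit. The common denominator used in [15] is $Q(\pi)=\prod_j\ell_j$. For a given $\lambda$, the inner step of Dinkelbach's procedure computes

$$\Psi_\lambda(c)=\min_\pi\ Q(\pi)\big(F(c,\pi)-\lambda\big).\tag{4}$$

Recursion (2) gives the sign of (4), but the procedure needs a minimizer. We say that a linear program *evaluates* (4) if its feasible region is fixed, its objective is affine in $c$, and its minimum equals $\Psi_\lambda(c)$ for all tables near the constant table $\lambda/L$. A fixed network with $r$ arcs and affine capacities, whose minimum cut equals (4) up to an affine term, gives such a program with $2r$ inequalities.

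**Theorem 3** *(a) Computing (4) is NP-hard when $L$, $N$, and the rational $c$ and $\lambda$ are part of the input.*

*(b) For every even $n$, there are $L=3\binom n2+2$ and $N=O(n^4\log^2n)$ for which every linear program evaluating (4) has $2^{\Omega(n)}$ inequalities. In terms of $N$, this is $2^{\Omega(N^{1/4}/\sqrt{\log N})}$.*

The proof is in the Appendix. It encodes sets as products of primes, as in the classical hardness proof for Subset Product [7]. Part (b) uses Rothvoss's theorem [13]: every polyhedron that projects onto the perfect matching polytope of the complete graph on $n$ vertices, $n$ even, needs $2^{\Omega(n)}$ inequalities.

## 7 Conclusions

Within linear formulations, the saving achieved by filler re-estimation does not extend to double normalization. With at least three one-state phones, segmental DP is optimal up to a constant factor. The fractional program with a common denominator is far more expensive: one step is NP-hard and has no linear program of polynomial size.

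The size bounds say nothing about the running time of algorithms that sort, prune or otherwise branch on the data. They also leave open coarse approximations and the case of exactly two one-state phones.

## A Appendix

**Lemma 1 (algorithms give tests)**

**Proof.** (a) Introduce a variable for each parameter and each operation. Replace $z=\min(x,y)$ by $z\le x$ and $z\le y$, write the other operations as equations, and require a nonnegative output. All operations are monotone, so in any solution each variable is at most its true value for the chosen $\varepsilon$. The true values are a solution whenever the true output is nonnegative.

(b) Ask for a flow whose value is at least the given affine function. This needs two inequalities per arc and one for the value.

(c) Ask for a dual solution of nonnegative value. This needs $r$ sign constraints and one further inequality. □

**Lemma 2 (fooling sets bound the size)**

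**Proof.** Let the test have $r$ inequalities, with slacks $\sigma_i(c,\theta)$. Consider its solutions with $-1\le c\le1$. They form a nonempty polyhedron, since $S(0)=0$. On this polyhedron, $F(c,\pi_u)+\eta\ge0$. By Farkas' lemma,

$$F(c,\pi_u)+\eta=\sum_{i=1}^r\mu_i(u)\,\sigma_i(c,\theta)+\rho_u(c)$$

holds there, where $\mu_i(u)\ge0$ and $\rho_u$ is a nonnegative combination of the functions $1$ and $1\pm c(i,o)$.

At $c=0$ we get $\rho_u(0)\le\eta$. Hence $0\le\rho_u(c)\le2\eta$ for all tables in $[-1,1]$. For each $v$, fix a solution for $c_v$, with slacks $\sigma_i(v)\ge0$. Then

$$\Big|F(c_v,\pi_u)-\sum_i\mu_i(u)\,\sigma_i(v)\Big|\le\eta.$$

Since $\eta\le g/2$, we have $r\ge1$, and each $u$ has an index $i$ with $\mu_i(u)\sigma_i(u)\ge g/(2r)$. If $r<|U|$, two distinct members $u,v$ share an index. One of their cross scores is zero and the other is at most $G$. Therefore

$$\frac{g^2}{4r^2}\le\big[\mu_i(u)\sigma_i(v)\big]\big[\mu_i(v)\sigma_i(u)\big]\le\eta(G+\eta)\le2G\eta\le\frac{g^2}{4|U|^2},$$

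which contradicts $r<|U|$. □

**Lemma 3 (scores of the table)**

**Proof.** The table has at most two negative entries. Together they contribute at least $-\varphi(D)/\varphi(K)-1$ to any score. An irregular path also uses an entry $H$, which contributes at least $H/\varphi(D)=2\varphi(D)/\varphi(K)$. So irregular paths have $F\ge0$.

On a regular path, only units $j$ and $j+1$ can have nonzero cost, and $s$ and $t$ are even. The entries of item 2 telescope to $\alpha_s-\alpha_t$. The entries of item 3 are both used or both unused, except when $t=t_0$, in which case only $\kappa$ is used. The pinned states of unit $j$ cost nothing, and the unit lasts $\ell$ frames.

Unit $j+1$ is not a carrier. It therefore lasts $K$ frames, all at offset $t$, and it contributes $-1$ if $t=t_0$ and $0$ otherwise.

For $t\ne t_0$ this gives $\varphi(\ell)F=\alpha_s-\alpha_t\ge0$. For $t=t_0$ it gives

$$\varphi(\ell)F=(\varphi(\ell)-\kappa)_++\kappa-\varphi(\ell)=(\kappa-\varphi(\ell))_+.\qquad\square$$

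**Lemma 4 (reversal)**

**Proof.** Lemma 3 gives $S(c_u)\ge0$. For $u=(j,s,t)$, the table has $\kappa=\varphi(K+t-s+2)>\varphi(K+t-s)$, so $F(c_u,\pi_u)>0$. Let $u'=(j',s',t')$ be another target. Up to exchanging $u$ and $u'$, there are three cases.

*Case $j=j'$, $t=t'$, $s'<s$.* Then $s'\le s-2$, so $\varphi(K+t-s')\ge\kappa$. By (3), $F(c_u,\pi_{u'})=0$.

*Case $j=j'$, $t\ne t'$, $s'\ge s$.* In $c_u$, the toll vanishes at every even offset from $s$ on. So $\alpha_{s'}=\alpha_{t'}=0$, and $F(c_u,\pi_{u'})=0$.

*Case $j<j'$.* On $\pi_{u'}$, state $jK$ occupies $[s',s']$. By (3), $F(c_u,\pi_{u'})=0$ unless $s'=t$. On $\pi_u$, state $j'K$ occupies $[t,t]$, so $F(c_{u'},\pi_u)=0$ unless $t=t'$. The two exceptions together would give $s'=t'$, which is false. □

**Theorem 1**

**Proof.** For each carrier and each $d\in\Gamma$ there are $\lfloor M/2\rfloor-d/2$ targets. Lemmas 2 and 4 give the second term of the maximum.

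For the first term, pair each path $\pi[j,s,s+2]$ with the table whose only nonzero entry is $c(jK,s+1)=1$. That entry is used by this path and by no other path of the family. So these $\nu(\lfloor M/2\rfloor-1)$ pairs also satisfy the conditions of a fooling set.

Now let $\varphi(\ell)=\ell$. Then $H\le2D^2$ and $D\le N$. By (3), the targets have $F(c_u,\pi_u)\ge2/(DH)\ge N^{-3}$, and all cross scores are at most $1$. The second family satisfies the same two bounds. Both families have at most $(J/2)(M/2)^2\le N^3/8$ members. Lemma 2 therefore allows tolerance $N^{-12}$. □

**Theorem 3**

**Proof.** Let $E_1,\dots,E_m$ be nonempty subsets of $[1..n]$, and let $p_1,\dots,p_n$ be the first $n$ primes. Put $a_i=\prod_{x\in E_i}p_x$ and $A=\prod_xp_x$.

The utterance consists of one frame, then blocks of $4a_1,\dots,4a_m$ frames, then one frame. There are $L=3m+2$ phones, and we *permit* only the following emissions.

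- The first phone may use the first frame, and the last phone may use the last frame.
- Block $i$ has three consecutive phones. The outer two may use any frame of the block.
- The middle phone of block $i$ may use position $2$ of the block (*early*) or position $2a_i+1$ (*late*).

On a permitted path, each block is covered by its own three phones. Their durations are $(1,1,4a_i-2)$ or $(2a_i,1,2a_i-1)$, and the second product is $a_i$ times the first. Permitted paths thus correspond to vectors $z\in\{0,1\}^m$, with $z_i=1$ for late, and

$$Q=Q_0\,y,\qquad Q_0=\prod_i(4a_i-2),\qquad y=\prod_ia_i^{z_i}.$$

By unique factorization, $y=A$ exactly when the sets with $z_i=1$ partition $[1..n]$.

Let $f(y)=y(\ln y-1-\ln A)$. Its unique minimum is $f(A)=-A$. Since $f''(y)=1/y$, every positive integer $y\ne A$ has $f(y)\ge-A+1/(4A)$.

(a) Take an instance of Exact Cover by 3-Sets, which is NP-complete [7]. Then $N$ is polynomial in its size. Let $\delta=1/\big(16(m+1)A\prod_ia_i\big)$.

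Choose a rational $\lambda$ within $\delta$ of $1+\ln A$. Give the late emission of block $i$ a rational cost within $\delta$ of $\ln a_i$. Give the other permitted emissions cost $0$, and all remaining emissions cost $N\lambda$. These numbers are nonnegative and computable in polynomial time.

A path that is not permitted has $F\ge\lambda$, so its objective in (4) is nonnegative. The objective of a permitted path is within $Q_0/(16A)$ of $Q_0f(y)$. Hence an exact cover exists if and only if

$$\Psi_\lambda(c)\le Q_0\big(-A+1/(8A)\big).$$

(b) Write $F(c,\pi)=\langle c,v(\pi)\rangle$, and let $P^\times$ be the convex hull of the points $Q(\pi)v(\pi)$. With $c'=c-\lambda/L$, we have

$$\Psi_\lambda(c)=\min_{x\in P^\times}\langle c',x\rangle.$$

Suppose a linear program with $r$ inequalities evaluates (4). Write its objective as $b(\xi)+\langle c',B(\xi)\rangle$, with $b$ and $B$ affine. Let $X$ be its optimal face at $c'=0$. The directional derivative of its optimal value at $0$, in direction $c'$, is $\min_{\xi\in X}\langle c',B(\xi)\rangle$. Since $\Psi_\lambda$ is positively homogeneous in $c'$, it equals this derivative. Hence $B(X)=P^\times$. Every face of $P^\times$ is therefore an affine image of a polyhedron with at most $r$ inequalities.

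Now let the $E_i$ be the edges of the complete graph on $n$ vertices. Then $a_i=O(n^2\log^2n)$, so $L$ and $N$ are as stated. All coordinates of $P^\times$ are nonnegative, so the permitted paths span a face.

At the point of a permitted path, the coordinate of the first phone at the first frame is $Q_0y$. The coordinate of the late emission of block $i$ is $Q_0yz_i$. Thus

$$Q_0f(y)=\sum_i(\ln a_i)\,Q_0yz_i-(1+\ln A)\,Q_0y$$

is a linear function of the coordinates. Its minimizers form a smaller face, spanned by the paths with $y=A$. These paths correspond to the perfect matchings.

Projecting this face onto the late coordinates and dividing by $Q_0A$ gives the perfect matching polytope. By [13], $r\ge2^{\Omega(n)}$. □
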